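\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bad}{Bad}

\begin{document}

\title{Measurable sample compression needs $d^{4/3-o(1)}$ examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample compression conjecture says that every class of VC dimension $d$
has a sample compression scheme of size $O(d)$.
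We show that it fails by a polynomial factor when the reconstruction map is
measurable, which is the usual assumption in the proof that compression
implies learning.

We construct a Borel class of VC dimension at most $d$ for which every
measurable scheme must keep $d^{4/3}/\log^9 d$ examples.
The scheme may be improper and unstable, and it may use $\log m$ bits of side
information on samples of size $m$. The proof has two parts:
\begin{itemize}
\item A finite ordered class with $n^{\tilde O(k^{3/4})}$ patterns on any $n$
points, in which every $k$ points leave another point where the last
member of every cell is wrong.
\item A general way of turning such a finite class into a Borel class that is
hard for all measurable schemes.
\end{itemize}
The conjecture for arbitrary reconstruction maps remains open.
\end{abstract}

\section{Introduction}

This paper concerns the cost of exactness in the equivalence between learning
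and compression. David, Moran and Yehudayoff~\cite{DMY} showed that a learner
that needs $d$ examples yields an \emph{approximate} compression scheme of size
roughly $d$. Under the zero/one loss it also yields an \emph{exact} scheme,
of size roughly $d\log m$ on samples of size $m$.
They asked whether exact compression is always possible with size
proportional to the sample complexity. For binary classes this is the sample
compression conjecture of Littlestone, Floyd and Warmuth~\cite{LW,FW,W}.

Compression is useful in learning because a hypothesis that is reconstructed
from a few examples generalizes. The proof of this fact integrates over the
kept examples, so it is normally carried out for a measurable reconstruction
map. Our main result answers the question negatively in that setting.
The definitions are in Section~\ref{sec:prel}.

\begin{theorem}\label{t:main}
For every sufficiently large $d$ there is a Borel class $\hh$ of VC dimension
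at most $d$ with the following property.
Every measurable sample compression scheme for $\hh$ that uses at most
$\log m$ bits of side information on samples of size $m$, for all large $m$,
keeps at least
\[
\frac{d^{4/3}}{\log^9 d}
\]
examples of some sample.
\end{theorem}

In particular, no bounded amount of side information helps.
The theorem does not settle the conjecture for arbitrary reconstruction maps.
By the compactness theorem of Ben-David and Litman~\cite{BL}, that version is a
statement about finite classes.

\paragraph{Earlier work.}
Moran and Yehudayoff~\cite{MY} gave schemes of size $2^{O(d)}$.
Cai et al.~\cite{Cai} recently reduced this to $O(d^2\log^2d)$, and later
preprints remove the logarithms (see the account in~\cite{HSproper}).
The published superlinear lower bounds that we know of restrict the
combinatorial form of the scheme.
Hanneke and Shaeiri showed that proper schemes may need size
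$2^{\Omega(d)}$~\cite{HSproper}, which matches the upper bound of
Chernikov~\cite{Che}. They also showed that stable schemes may need size
$\Omega(d^2)$~\cite{HSstable}; an exponential bound of Wu is reported
in~\cite{HSproper}.
P\'alv\"olgyi and Tardos~\cite{PT} showed that unlabeled schemes may need more
than $d$ examples. With infinitely many labels, learnable classes need not have
schemes of bounded size at all~\cite{Pab}.
The measurability of compression schemes was studied in~\cite{Kal}.

\paragraph{Measurable compression (Section~\ref{sec:meas}).}
The scheme of~\cite{Cai} fixes an order on the class. It partitions the class
into cells according to the labels of the kept points, and takes a vote among
the extreme members of the cells. We start from a finite ordered class on which
this method fails, and build a class on which every measurable method fails.
Copies of the finite class are glued along the cosets of a free profinite
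group. The gluing is tree-like, which keeps the VC dimension small.
The Haar measure then supplies a random sample on which any fixed choice of
examples succeeds with tiny probability.
We finish with a union bound over these choices, as in~\cite{HSproper}.

\paragraph{Ordered families (Section~\ref{sec:fam}).}
The finite class comes from a game. An opponent repeatedly names $k$ points,
and we must change the label of a point that depends on them while keeping
their labels. We have to end the game, and to use only labelings with short
descriptions.

Let $R$ be roughly $k^{1/4}$. Our labelings compare a sum of about $R^2$ simple
functions, which we call atoms, with a random threshold. They also have about
$k/R$ exceptions. A density increment argument ends the game within
$2^{\tilde O(R)}$ moves, and as a result an atom costs $\tilde O(R)$ bits.
Atoms and exceptions thus both cost $\tilde O(R^3)$, which gives the exponent
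$4/3$. The main difficulty is to keep the number of atoms small for
exponentially many moves, against an opponent who can retain the points on
which our errors are largest.

\section{Preliminaries}\label{sec:prel}

Logarithms are in base two, except for $\ln$.

\subsubsection*{Classes and compression schemes}

A class $\hh\subseteq\{0,1\}^\X$ is \emph{Borel} if $\X$ is a Polish space and
$\hh=\{h_\gamma\}$, where $\gamma$ ranges over a Polish space and
$(\gamma,x)\mapsto h_\gamma(x)$ is a Borel map.
A \emph{sample} is a finite sequence of labeled examples. It is
\emph{realizable} if some $h\in\hh$ agrees with it.

We use the definition of compression from~\cite{DMY}.
A \emph{sample compression scheme} for $\hh$ is a pair of maps $(\kappa,\rho)$.
Given a realizable sample $S$, the map $\kappa$ returns a sub-sample $S'$ and a
binary string $b$, the \emph{side information}.
The function $\rho(S',b):\X\to\{0,1\}$ must agree with $S$.
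The scheme is \emph{measurable} if $(S',x)\mapsto\rho(S',b)(x)$ is universally
measurable for each $b$ and each length of $S'$. For example, it may be Borel.
Nothing is assumed about $\kappa$.

\begin{remark}
Measurability does not affect the number of examples needed for learning.
The one-inclusion predictor~\cite{HLW} learns with $O(d)$ examples, and it
depends only on which labelings of its input points are realizable.
For a Borel class these are analytic conditions, so the predictor is
universally measurable.
\end{remark}

\subsubsection*{Graphs}

A graph is \emph{chordal} if it has no induced cycle of length at least four.
For a set $C$ of vertices, $\partial C$ is the set of vertices outside $C$ that
have a neighbor in $C$. We use two known results.

\begin{theorem}[\cite{GRE}]\label{t:sep}
A finite chordal graph with nonnegative vertex weights has a clique whose
removal leaves no component with more than half of the total weight.
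\end{theorem}

This extends to infinite chordal graphs in which finitely many vertices have
positive weight. Indeed, for each finite induced subgraph that contains these
vertices, the cliques that separate it as required form a nonempty closed set
in the product topology, and these sets have the finite intersection property.

\begin{theorem}[\cite{CS}]\label{t:CS}
A directed graph on $n$ vertices with all out-degrees at least $r\geq1$ has a
directed cycle of length at most $2n/(r+1)$.
\end{theorem}

\section{Measurable compression}\label{sec:meas}

In this section we reduce Theorem~\ref{t:main} to the construction of a finite
object. Subsection~\ref{s:graph} defines a graph, and Subsection~\ref{s:hyp}
defines the hypotheses on it. Subsection~\ref{s:vc} bounds the VC dimension,
and Subsection~\ref{s:lower} proves the lower bound.

Let $I$ be a finite set of \emph{slots}. Suppose that every $W\subseteq I$ with
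$|W|\le k$ is assigned a slot $x(W)\in I\setminus W$.
The elements of $I\times\{0,1\}$ are called \emph{types}, and a \emph{pattern}
is a function from the types to $\{0,1\}$. Put
\[
\fix(W)=\bigl(W\times\{0,1\}\bigr)\cup\{(x(W),0)\}.
\]

\begin{definition}\label{d:fam}
A \emph{$(k,e)$-family} consists of such $I$ and $x$, and a linearly ordered set
$\cP$ of patterns that contains the all-ones pattern, such that:
\begin{enumerate}
\item[(a)] Every $\pi\in\cP$ satisfies $\pi(i,1)\le\pi(i,0)$ for all $i$,
with strict inequality for at most $e$ slots.
\item[(b)] For every $n\ge1$, the patterns in $\cP$ have at most $(n+1)^e$
restrictions to the types of any $n$ slots.
\item[(c)] If $\pi\in\cP$, $|W|\le k$ and $\pi(x(W),1)=1$, then some later
pattern of $\cP$ agrees with $\pi$ on $\fix(W)$.
\end{enumerate}
\end{definition}

Think of each slot as holding a secret value. The bit $\pi(i,0)$ says that a
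hypothesis makes a guess at slot $i$, and $\pi(i,1)$ guarantees that the guess
is right.

\begin{theorem}[Families imply incompressibility]\label{t:red}
Let $k,e\geq2$. If a $(k,e)$-family exists, then there is a Borel class of VC
dimension $O(e\log(ek))$ that has no measurable scheme with fewer than $k/2$
examples and, for all large $m$, at most $\log m$ bits.
\end{theorem}

\begin{theorem}[Families exist]\label{t:fam}
For every sufficiently large integer $g$ there is a $(k,e)$-family with
$k=2^{4g}g^{13}$ and $e=5\cdot2^{3g}g^{15}$.
\end{theorem}

We prove Theorem~\ref{t:fam} in Section~\ref{sec:fam}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
The two theorems give a class of VC dimension at most $c\,2^{3g}g^{16}$ for a
constant $c$. Take the largest $g$ for which this is at most $d$. Then
$k=\Omega(d^{4/3}/\log^{25/3}d)$, so $k/2\geq d^{4/3}/\log^9d$ for large $d$.
\end{proof}

\begin{remark}
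Theorem~\ref{t:fam} also has a purely finite consequence. View $\cP$ as a class
on the set of types, and consider the all-ones sample. Take any $k$ types, and
let $W$ be their set of slots. By (c), the last pattern in every cell of these
types is wrong at $(x(W),1)$. So the scheme of~\cite{Cai}, run with the reverse
of our order, needs $d^{4/3-o(1)}$ points on a finite class.
\end{remark}

For the rest of this section, fix a $(k,e)$-family.

\subsection{The coset graph}\label{s:graph}

Let $G$ be the profinite completion of the free group with one generator $s_W$
for each $W\subseteq I$ with $|W|\le k$. It is a compact metrizable group.
For a type $j$, let $G_j$ be the closed subgroup generated by the $s_W$ with
$j\in\fix(W)$.

The vertices of the graph $\Gamma$ are the pairs $(j,\gamma G_j)$, where $j$ is
a type and $\gamma\in G$. Two distinct vertices are adjacent if their cosets
intersect. Thus a clique has at most one vertex of each type. The \emph{bag} of
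$\gamma$ is the clique
\[
B(\gamma)=\{(j,\gamma G_j): j \text{ is a type}\}.
\]
Vertices of type $(i,0)$ are called \emph{points}, and vertices of type $(i,1)$
are called \emph{values}. Since $G_{(i,1)}\le G_{(i,0)}$, the coset of a value
$v$ is contained in the coset of exactly one point $p$ of the same slot. We say
that $v$ is \emph{under} $p$. Every other neighbor of $v$ is then a neighbor
of~$p$.

\begin{lemma}\label{l:group}
For every set $K$ of types, $\bigcap_{j\in K}G_j$ is the closed subgroup
generated by the $s_W$ with $K\subseteq\fix(W)$.
The graph $\Gamma$ is chordal, and each of its cliques is contained in a bag.
\end{lemma}

We next orient $\Gamma$ away from a bag $B$. Add a vertex $o$ whose neighbors
are the vertices of $B$. The graph remains chordal. For a vertex $u\notin B$ of
$\Gamma$, delete $u$ and its neighbors, and let $U_B(u)$ be the component of $o$
in what remains. The \emph{parents} of $u$ are the vertices of
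\[
\pa_B(u)=\partial\, U_B(u).
\]
They are all neighbors of $u$.

\begin{lemma}\label{l:chordal}
The following hold in $\Gamma$ with $o$ added.
\begin{enumerate}
\item If $C$ is connected and $\partial C$ is a clique, then some vertex of $C$
is adjacent to all of $\partial C$.
\item The set $\pa_B(u)$ is a clique.
\item If $u'$ is a neighbor of $u$ outside $\pa_B(u)$, then $u'\notin B$ and
$U_B(u)\subseteq U_B(u')$. Equality holds if $u'$ is adjacent to all of
$\pa_B(u)$.
\item There is no infinite sequence $u_0,u_1,\ldots$ with
$u_{n+1}\in\pa_B(u_n)$ for all $n$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:graph}.

\subsection{The hypotheses}\label{s:hyp}

Fix $\gamma\in G$, and write $U$ and $\pa$ for $U_{B(\gamma)}$ and
$\pa_{B(\gamma)}$. We evaluate a pattern at a vertex by evaluating it at the
type of the vertex. Define a labeling $f_\gamma$ of the vertices of $\Gamma$ by
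recursion on parents. Put $f_\gamma=1$ on $B(\gamma)$. For $u\notin B(\gamma)$,
let $\pi_u$ be the last pattern in $\cP$ that agrees with $f_\gamma$ on
$\pa(u)$, and put $f_\gamma(u)=\pi_u(u)$.

\begin{lemma}\label{l:label}
The labeling $f_\gamma$ is well defined and has the following properties.
\begin{enumerate}
\item On every clique, $f_\gamma$ agrees with a pattern in $\cP$.
\item Let $B$ be a bag and let $C$ be a component of $\Gamma-B$. Among the
$\gamma$ with $B(\gamma)\cap C=\emptyset$, the restriction of $f_\gamma$ to
$\partial C$ determines its restriction to $C$.
\item Under each point there is at most one value $v$ with $f_\gamma(v)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be a clique on which $f_\gamma$ is already defined. If
$A\subseteq B(\gamma)$, then the all-ones pattern agrees with $f_\gamma$ on $A$.
Otherwise choose $u\in A\setminus B(\gamma)$ with $U(u)$ maximal under
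inclusion. By Lemma~\ref{l:chordal}(3), every $u'\in A\setminus\pa(u)$ has
$U(u')=U(u)$, and hence $\pi_{u'}=\pi_u$. So $\pi_u$ agrees with $f_\gamma$ on
$A$. With parts 2 and 4 of Lemma~\ref{l:chordal}, this shows that the recursion
defines $f_\gamma$ everywhere, and it proves the first item.

For the second item, let $u\in C$ and $A=\pa_B(u)\subseteq C\cup\partial C$.
We claim that $\pa(u)\subseteq A$. Let $a\in\pa(u)$. If $a\in B$ then $a\in A$.
Otherwise $a\in C$. There is a path from $B(\gamma)$ to $a$ whose other vertices
lie in $U(u)$. It starts outside $C$, so it passes through $B$, and again
$a\in A$.

Since $A$ is a clique, Lemma~\ref{l:chordal}(3) now gives $\pi_{u'}=\pi_u$ for
all $u'\in A\setminus\pa(u)$. Hence $\pi_u$ agrees with $f_\gamma$ on $A$, and it
is the last pattern that does so. Thus $f_\gamma(u)$ is obtained from the labels
on $\pa_B(u)$ by a rule that does not involve $\gamma$. The second item follows
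by induction, using Lemma~\ref{l:chordal}(4) for $B$.

For the third item, let $v\notin B(\gamma)$ be a value with $f_\gamma(v)=1$,
under a point $p$ of slot $i$. Put $A=\pa(v)$. Suppose that $\fix(W)$ contains
the types of $A\cup\{p\}$ but not $(i,1)$. Then $x(W)=i$, and
Definition~\ref{d:fam}(c) contradicts the choice of $\pi_v$. So there is no such
$W$. Some bag contains the clique $A\cup\{p,v\}$, and therefore
Lemma~\ref{l:group} shows that
\begin{equation}\label{eq:forced}
\text{every bag that contains $A\cup\{p\}$ contains $v$.}
\end{equation}
By Lemma~\ref{l:chordal}(1), some vertex of $U(v)$ is adjacent to all of $A$.
So some bag contains $A$ and not $v$ (if that vertex is $o$, take $B(\gamma)$).
Hence $p\notin A$. Lemma~\ref{l:chordal}(3) gives $p\notin B(\gamma)$ and
$A=\pa(p)$, so by~\eqref{eq:forced} the point $p$ determines $v$.
Finally, a value in $B(\gamma)$ is under a point of $B(\gamma)$, and each such
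point has only one value of $B(\gamma)$ under it.
\end{proof}

Let $q\geq2$. For a slot $i$, let $\theta_i:G\to\ZZ/q\ZZ$ be the continuous
homomorphism that maps $s_W$ to $1$ if $x(W)=i$ and to $0$ otherwise.
It vanishes on $G_{(i,1)}$, because $x(W)\notin W$. So it is constant on the
coset of each value $v$ of slot $i$. Denote this constant by $\theta(v)$.

The domain $\X_q$ consists of the pairs $(p,a)$, where $p$ is a point and
$a\in\ZZ/q\ZZ$. Define
\[
h_\gamma(p,a)=1\iff
\text{some value $v$ under $p$ has $f_\gamma(v)=1$ and $\theta(v)=a$},
\]
and let $\hh_q=\{h_\gamma:\gamma\in G\}$. The class $\hh$ is the union of the
$\hh_q$ on the disjoint union of the $\X_q$, with every hypothesis extended by
zero.

We check that $\hh$ is Borel. The vertices of $\Gamma$ form a compact metrizable
space, on which ``the cosets intersect'' is a closed relation.
The relation $a\in\pa_{B(\gamma)}(u)$ asserts the existence of a finite path
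that satisfies finitely many open and closed conditions, so it is
$\sigma$-compact. Hence the parent of $u$ of a given type is a Borel partial
function of $(\gamma,u)$. By K\"onig's lemma, the recursion for $f_\gamma(u)$
has finite depth. Induction on this depth shows that $f_\gamma(u)$ is Borel in
$(\gamma,u)$. The value $v$ in the definition of $h_\gamma$ is unique, and
injective Borel images of Borel sets are Borel~\cite[Section~15]{Kec}.
So $h_\gamma(p,a)$ is Borel in $(\gamma,p,a)$.

\subsection{The VC dimension}\label{s:vc}

Suppose that $\hh_q$ shatters $n$ pairs $(p,a)$. Give each point a weight equal
to the number of these pairs in which it appears. By Theorem~\ref{t:sep} and
Lemma~\ref{l:group}, there is a bag $B$ such that every component of $\Gamma-B$
has weight at most $n/2$.

Let $C$ be a component. By Lemma~\ref{l:chordal}(1), $\partial C$ lies in a
second bag besides $B$. By Lemma~\ref{l:group}, its types lie in some
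$\fix(W)$, so they involve at most $k+1$ slots. Let $I_0$ consist of these slots
for all components of positive weight, and of the slots of the points of
positive weight in $B$. Then $|I_0|\le n(k+1)$.

The labels that $h_\gamma$ gives to the $n$ pairs can be recovered from the
following data.
\begin{itemize}
\item The component of positive weight that meets the clique $B(\gamma)$, if
there is one, and the labels of the pairs in it. There are at most
$(n+1)2^{n/2}$ possibilities.
\item The restriction of $f_\gamma$ to the vertices of $B$ with slots in $I_0$.
There are at most $(n(k+1)+1)^e$ possibilities.
\item The set of pairs $(p,a)$ with label $1$ such that $p\in B$ and the value
of $B$ under $p$ has $f_\gamma$-label $0$. Such a point has $f_\gamma(p)=1$.
By Definition~\ref{d:fam}(a) and Lemma~\ref{l:label}, this set has at most $e$
elements, so there are at most $(n+1)^e$ possibilities.
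\end{itemize}
Indeed, if $p$ lies in any other component $C$, then all values under $p$ lie in
$C\cup\partial C$, and Lemma~\ref{l:label}(2) applies. If $p\in B$ and the value
$v\in B$ under it has $f_\gamma(v)=1$, then $h_\gamma(p,a)=1$ exactly when
$a=\theta(v)$. Therefore
\[
2^{n/2}\le (n+1)^{e+1}\,(n(k+1)+1)^e,
\]
and so $n=O(e\log(ek))$. A set shattered by $\hh$ lies in a single $\X_q$, where
the other classes add only the zero labeling. So the same bound holds for $\hh$.

\subsection{No small measurable scheme}\label{s:lower}

Let $p_i(\gamma)$ be the point of slot $i$ in $B(\gamma)$. Consider the sample
\[
S(\gamma)=\Bigl(\bigl((p_i(\gamma),a),\ \mathbf 1[a=\theta_i(\gamma)]\bigr)
\ :\ i\in I,\ a\in\ZZ/q\ZZ\Bigr)
\]
of size $m=|I|q$. By Lemma~\ref{l:label}(3), it is realized by $h_\gamma$.
Draw $\gamma$ from the Haar probability measure of $G$.

Let $\rho$ be measurable, and let $r$ be the largest integer below $k/2$.
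Fix a string $b$ and at most $r$ indices $(i,a)$. Let $S'(\gamma)$ be the
sub-sample with these indices, and let $W_0$ be the set of their slots. Put
\[
x_j=x(W_{j-1}),\qquad W_j=W_{j-1}\cup\{x_j\}\qquad(1\le j\le r+2).
\]
This is possible because $|W_{r+1}|\le 2r+1\le k$.
Let $E_j$ be the event that $\rho(S'(\gamma),b)$ agrees with all examples of
$S(\gamma)$ in the slots $x_1,\ldots,x_j$, and let $E_0=G$. These events are
measurable because $\rho$ is.

Multiply $\gamma$ on the right by $s=s_{W_{j-1}}$. This changes none of the
examples in the slots of $W_{j-1}$, so it preserves $S'(\gamma)$ and $E_{j-1}$.
It preserves the point $p_{x_j}(\gamma)$, and it adds $1$ to
$\theta_{x_j}(\gamma)$. Hence $E_j,E_js,\ldots,E_js^{q-1}$ are disjoint subsets
of $E_{j-1}$ of equal measure. It follows that $\Pr(E_{r+2})\le q^{-r-2}$.

There are at most $(m+1)^r$ choices of indices, and fewer than $2m$ strings of
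length at most $\log m$. So the probability that some choice reconstructs
$S(\gamma)$ is at most
\[
2|I|q\,(|I|q+1)^r\,q^{-r-2},
\]
which is less than $1$ for all large $q$. This proves Theorem~\ref{t:red}.\qed

\section{Ordered families}\label{sec:fam}

We now prove Theorem~\ref{t:fam}. Subsections~\ref{s:trees} and~\ref{s:slots}
define the slots. Subsection~\ref{s:game} describes the game whose positions
give the patterns, Subsection~\ref{s:end} shows that the game ends, and
Subsection~\ref{s:done} verifies Definition~\ref{d:fam}.

Throughout, $g$ is a sufficiently large integer and
\[
\begin{gathered}
R=2^g,\qquad k=R^4g^{13},\qquad M=kg^2,\qquad D=\frac{M}{Rg^2},\\
\nu=\frac1{R^2g^8},\qquad \nu_0=2^{-2g}\nu,\qquad N=\frac8\nu,\qquad
L=Rg^4,\qquad \Delta=R^2g^7.
\end{gathered}
\]
Note that $e=5M/R$ and $N\nu_0=8/R^2$.

\subsection{Trees and atoms}\label{s:trees}

Let $\cT$ be the set of rooted trees of depth at most $\Delta+L$ in which every
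node has at most $k$ children and carries a name from
$\{1,\ldots,k^{\Delta+L+1}\}$, and in which the name of the root appears at no
other node. Trees are taken up to isomorphism. We have
$\log\log|\cT|=O(\Delta g)$.

For $T\subseteq\cT$ with $|T|\le k$, define a tree $T^*\in\cT$ as follows.
Truncate the members of $T$ at depth $\Delta+L-1$, attach them to a new root,
and give this root the smallest unused name. Then $T^*\notin T$.

The \emph{signature} of a node is the subtree rooted at it, truncated at depth
$\Delta$. The signature of a tree is that of its root.
For a signature $\iota$, let $\dist(t,\iota)$ be the least depth in
$\{1,\ldots,L\}$ of a node of $t$ with signature $\iota$, or $\infty$ if there is
none. We say that $t$ \emph{sees} $t'$ if this distance is finite for the
signature of $t'$. No member of $T\cup\{T^*\}$ sees $T^*$, and
\begin{equation}\label{eq:dist}
\dist(T^*,\iota)\le\dist(t,\iota)+1
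\qquad\text{if $t\in T$ and $\dist(t,\iota)<L$.}
\end{equation}

The next lemma uses the fact that ``sees'' has no short cycles.
(Directed graphs of large girth in which all small sets have a common neighbor
were first obtained, by other means, in~\cite{AHL}.)

\begin{lemma}\label{l:sink}
Let $P\subseteq\cT$ be nonempty, with positive weights of total at most $M$.
Then some $t\in P$ is seen by members of $P$ of total weight at most $D/2$.
\end{lemma}

\begin{proof}
Suppose not. Replace each tree of weight $\mu$ by $\lceil s\mu\rceil$ copies,
for large $s$, and apply Theorem~\ref{t:CS}. We get trees
$t_0,\ldots,t_r=t_0$, each of which sees the next, with
$1\le r\le5M/D\le\Delta/L$. By induction on $j$, the name of the root of $t_r$
appears in $t_{r-j}$ at a depth between $j$ and $jL$. For $j=r$ this contradicts
$t_0\in\cT$.
\end{proof}

An \emph{atom} is either a pair $c=(\iota,n)$ of a signature and an integer
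\emph{level} $n\geq0$, or the \emph{global} atom $\bot$, which has level $0$.
Its \emph{contribution} to a tree $t$ is $z(t,\bot)=\nu$, and
\[
z(t,(\iota,n))=
\begin{cases}
\nu\,2^{\,n+1-\dist(t,\iota)}&\text{if this number is at least $\nu_0$,}\\
0&\text{otherwise.}
\end{cases}
\]
Raising the level by one doubles a positive contribution, and turns a zero
contribution into $0$ or $\nu_0$. For a multiset $w$ of atoms, the \emph{load} of
$t$ is
\[
\ell_w(t)=\sum_{c\in w}z(t,c).
\]
We call $w$ \emph{admissible} if it has at most $N$ atoms, all of level at most
$L/2$. For such $w$, inequality~\eqref{eq:dist} gives $z(T^*,c)\geq z(t,c)/2$
whenever $t\in T$ and $z(t,c)>\nu_0$. Hence
\begin{equation}\label{eq:mass}
\sum_{c\in w}\ \max_{t\in T\cup\{T^*\}}z(t,c)\le2\ell_w(T^*)+N\nu_0.
\end{equation}
Fewer than $nk^{L+1}$ atoms of level at most $L/2$ contribute to any of $n$
given trees. Therefore
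\begin{equation}\label{eq:count}
\text{admissible multisets give at most $(nk^{L+1})^N$ load vectors on $n$ trees.}
\end{equation}

\subsection{Thresholds and slots}\label{s:slots}

Each tree will compare its load with a threshold. We want few trees to be close
to their thresholds, and we measure closeness by
\[
\mu(u)=\min\{R,1/|u|\}.
\]
Let $|T|\le k$. A function $\tau:\cT\to(0,1]$ is \emph{good} for $T$ if
\[
\sum_{t\in T}\mu\bigl(\tau(t)-\ell_w(t)\bigr)\le M/4
\qquad\text{for every admissible $w$.}
\]
The following lemma is proved by Newman's sampling argument~\cite{New}.

\begin{lemma}\label{l:thr}
There are functions $\tau_\alpha$, $\alpha\in\Omega$, with $|\Omega|>k+1$ and
$\log|\Omega|=O(\Delta g)$, such that for every $T\subseteq\cT$ with $|T|\le k$
the set
\[
\Bad(T)=\{\alpha:\tau_\alpha\text{ is not good for }T\}
\]
has fewer than $|\Omega|/(k+1)$ elements.
\end{lemma}

\begin{proof}
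Choose the numbers $\tau(t)$ independently and uniformly. For fixed $w$, the
variable $X=\mu(\tau(t)-\ell_w(t))$ lies in $[0,R]$ and has mean at most
$2(1+\ln R)\le2g$. So $\E\exp(X/R)\le\exp(4g/R)$, and the sum over $T$ exceeds
$M/4$ with probability at most
\[
\exp\bigl((4kg-M/4)/R\bigr)\le\exp(-R^3g^{15}/5).
\]
By~\eqref{eq:count} there are $\exp(O(R^3g^{13}))$ load vectors on $T$. Thus
$\tau$ fails to be good for $T$ with probability at most $1/(2k+2)$. Take
$\lceil 100k^3\ln|\cT|\rceil$ independent copies of $\tau$, and apply
Hoeffding's inequality and a union bound over $T$.
\end{proof}

A \emph{slot} is a pair $(t,Z)$ with $t\in\cT$, $Z\subseteq\Omega$ and
$|Z|<|\Omega|/(k+1)$. If $W$ is a set of at most $k$ slots and $T$ is the set of
their trees, put
\[
x(W)=(T^*,\Bad(T)).
\]

\subsection{The game}\label{s:game}

A \emph{position} consists of an index $\alpha\in\Omega$, a multiset $w$ of
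atoms, a set $Y$ of trees, each with a stored status \emph{on} or \emph{off},
and a set $F$ of slots. The \emph{threshold rule} says that $t$ is on if
$\ell_w(t)<\tau_\alpha(t)$ and off otherwise. Trees outside $Y$ follow this rule.
A tree in $Y$ has its stored status, and it is \emph{patched} if that status
differs from the one given by the rule.
The pattern of the position is defined on a slot $i=(t,Z)$ by
\[
\bigl(\pi(i,0),\pi(i,1)\bigr)=
\begin{cases}
(1,0)&\text{if }i\in F,\\
(1,1)&\text{if $i\notin F$, $\alpha\notin Z$ and $t$ is on,}\\
(0,0)&\text{otherwise.}
\end{cases}
\]

A play starts with any $\alpha$ and with $w,Y,F$ empty. The index $\alpha$ never
changes. A \emph{move} of the opponent is a set $W$ of at most $k$ slots with
$\pi(x(W),1)=1$. Let $T$ be its set of trees. Then $T^*$ is on and $\tau_\alpha$
is good for $T$. We respond by replacing $F$ with $(F\cap W)\cup\{x(W)\}$.
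If $T^*$ is patched, we set its status to off and do nothing else. We call this
a \emph{short response}. Otherwise we perform a \emph{step}.

Put $J=2M/D=2Rg^2$ and $B=(k+2)N+2$. The $n$th step of a play has three parts.

\paragraph{Updating $Y$.}
The new $Y$ is $T\cup\{T^*\}$, and its members keep their current statuses.
A tree of $T$ that belonged to the previous $Y$ continues its \emph{stay}.
Every other tree of the new $Y$, including $T^*$, begins a new stay.
At this moment it follows the threshold rule, and it receives the \emph{weight}
\[
\mu_t=\mu\bigl(\tau_\alpha(t)-\ell_w(t)\bigr),
\]
which is fixed for the whole stay.

\paragraph{Rounding.}
Delete the atoms that contribute to no tree of $Y$. Call a remaining atom
\emph{light} if it contributes at most $\nu/2$ to every tree of $Y$. If more
than $N-2$ atoms remain, choose a set $E$ of light atoms and signs
$\xi\in\{\pm1\}^E$. Raise the level of $c\in E$ by one if $\xi_c=1$, and delete
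$c$ if $\xi_c=-1$.

\paragraph{Adding two atoms.}
Let $j$ be the largest integer such that $B^j$ divides $n$. Call a tree of $Y$
\emph{old} if its stay began at step $n-B^j$ or earlier. A \emph{target} is
either $\bot$ or an old tree. By convention, every tree sees $\bot$, and $\bot$
began its stay before step $1$. A target is \emph{eligible} if the old trees that
see it have total weight at most $D$.
Choose an eligible target whose stay began earliest, and add an atom of level
$0$ with its signature (or the atom $\bot$). We call it the \emph{clock atom}.
Also add an atom of level $0$ with the signature of $T^*$. We call it the
\emph{mark} of $x(W)$.

\medskip
Both kinds of response preserve the pattern on $\fix(W)$. We also record that
\begin{equation}\label{eq:keep}
\text{a step leaves in place all atoms $\bot$ and all atoms with the signature of a tree of $T$,}
\end{equation}
since these contribute at least $\nu$ to $T^*$.

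The \emph{displacement} $\delta_t$ of $t\in Y$ is the sum of the absolute values
of all changes of $\ell_w(t)$ during its stay so far. The next lemma, which we
prove in Appendix~\ref{app:round}, says that displacements can be kept small.

\begin{lemma}[Rounding]\label{l:round}
The sets $E$ and the signs $\xi$ can be chosen, as functions of the play so far,
so that the following hold at each step $n\le2B^J$ of every play.
\begin{enumerate}
\item The total weight of $Y$ is at most $M$.
\item After the step, $w$ is admissible.
\item After the step, at most $M/(4R)$ trees $t\in Y$ have $\delta_t\geq1/\mu_t$.
\end{enumerate}
\end{lemma}

The first item and Lemma~\ref{l:sink} show that an eligible target exists.
From now on we play according to Lemma~\ref{l:round}.

\subsection{The game ends}\label{s:end}

\begin{lemma}\label{l:end}
Every play has fewer than $2B^J$ steps, and at most $k+1$ consecutive short
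responses.
\end{lemma}

\begin{proof}
A short response turns off a tree of $Y$, which proves the second claim.

Suppose that a play has $2B^J$ steps. An \emph{interval of scale $j$} is a set of
steps of the form $K=[a,a+B^j]$, where $B^j$ divides $a$. For $j\geq1$ it is the
union of $B$ intervals of scale $j-1$, which we call its parts. Let $P(K)$ be the
set of stays that include all of $K$. Its weight is at most $M$.

Start with $[B^J,2B^J]$, and pass to a part whenever this increases the weight
of $P(\cdot)$ by more than $D/2$. This cannot happen $J$ times. So we reach an
interval $K=[a,a+B^j]$ with $j\geq1$ such that $P(K')\setminus P(K)$ has weight
at most $D/2$ for every part $K'$.

There is $u\in P(K)\cup\{\bot\}$ that is seen by members of $P(K)$ of total
weight at most $D/2$: take $\bot$ if $P(K)$ is empty, and use
Lemma~\ref{l:sink} otherwise. Consider a step $n=a+rB^{j-1}$ with $0<r<B$. The
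old trees at this step form the set $P(K')$, where $K'$ is the part that ends at
$n$. So $u$ is eligible. The chosen target began its stay no later than $u$ did.
It is therefore $\bot$ or one of the at most $k+1$ stays that include step $a$.

Since $B-1>(k+2)N$, one of these targets is chosen more than $N$ times.
A tree that continues its stay belongs to $T$. So by~\eqref{eq:keep}, none of the
clock atoms of this target is deleted during its stay. This contradicts the
admissibility of $w$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:fam}}\label{s:done}

Let $\cP$ consist of the all-ones pattern and the patterns of all positions that
occur in plays. No position has the all-ones pattern, because some slot has
$\alpha\in Z$. Define the \emph{rank} of a pattern as the largest number of moves
in a play that ends with this pattern. It is finite by Lemma~\ref{l:end}.
Give the all-ones pattern rank $-1$. Order $\cP$ by rank, and break ties
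arbitrarily.

\paragraph{Property (c).}
For the all-ones pattern, choose $\alpha$ outside the at most $k+1$ sets $Z$ that
appear in $W\cup\{x(W)\}$. The pattern of the starting position with this
$\alpha$ is later, and it equals $1$ on $\fix(W)$. For any other pattern, take a
longest play that ends with it and append the move $W$.

\paragraph{Property (a).}
Call a stay \emph{exceptional} if $\mu_t=R$ or $\delta_t\geq1/\mu_t$.
An exceptional stay remains exceptional. By Lemma~\ref{l:round}, at most $2M/R$
current stays are exceptional. In any other stay, the load was initially at
distance $1/\mu_t>\delta_t$ from the threshold, so the tree has never been
patched during the stay.

The slots in $F$ have distinct trees, because $T^*\notin T$. A slot of $F$ has
belonged to $W$ in every move since it entered $F$, so its tree has continued its
stay. If the slot entered in a short response, then this stay is exceptional.
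If it entered in a step, then by~\eqref{eq:keep} its mark is still in $w$. Hence
$|F|\le N+2M/R\le e$.

\paragraph{Property (b).}
The pattern of a position on $n$ slots is determined by $\alpha$, the loads of
their trees, which of these trees are patched, and which of the slots are in
$F$. By~\eqref{eq:count}, the number of restrictions is at most
\[
1+|\Omega|\,(nk^{L+1})^N\,(n+1)^{2M/R}\,(n+1)^{N+2M/R}.
\]
Both $\log|\Omega|$ and $NL\log k$ are $O(R^3g^{13})$, while $M/R=R^3g^{15}$. So
this number is at most $(n+1)^{5M/R}=(n+1)^e$.\qed

\section{Discussion and further research}

For measurable procedures, exact compression can need polynomially more examples
than learning does. The main question is whether this is also true for arbitrary
reconstruction maps. We used measurability only in Subsection~\ref{s:lower}, and
the argument there works for every $\rho$ if $G$ is replaced by a finite quotient
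on which the $\theta_i$ are defined. However, the coset graph of such a quotient
has induced cycles, and we do not know how to extend hypotheses around them while
keeping the VC dimension small.

The second question is the exponent. By the remark after the proof of
Theorem~\ref{t:main}, the analysis of~\cite{Cai} shows that every $(k,e)$-family
has $k=\tilde O(e^2)$. By Theorem~\ref{t:red}, any improvement of
Theorem~\ref{t:fam} improves Theorem~\ref{t:main}. In our construction, both the
number of atoms and the cost of one atom grow polynomially with $k/e$. To
approach the exponent $2$, one would have to avoid both costs.

\appendix

\section{The coset graph is tree-like}\label{app:graph}

Acyclic coset structures of this kind were studied by Otto~\cite{Otto}.
The argument below, which counts edges modulo two, is a standard way to use the
fact that the Cayley graph of a free profinite group is a profinite tree;
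compare~\cite{AS}.

\begin{proof}[Proof of Lemma~\ref{l:group}]
For a set $\Sigma$ of generators, let $G_\Sigma$ be the closed subgroup that it
generates. Let $r_\Sigma$ be the continuous endomorphism of $G$ that fixes
$\Sigma$ and kills the other generators. Then $G_\Sigma$ is the set of fixed
points of $r_\Sigma$, and $r_\Sigma r_{\Sigma'}=r_{\Sigma\cap\Sigma'}$. So
$G_\Sigma\cap G_{\Sigma'}=G_{\Sigma\cap\Sigma'}$, which proves the first
assertion. By a \emph{coset} we now mean a set $\gamma G_\Sigma$. A nonempty
intersection of cosets is a coset.

Let $K,K_1,\ldots,K_r$ be cosets such that $K_i\cap K_{i+1}\ne\emptyset$ for
$i<r$, and such that $K$ meets both $K_1$ and $K_r$. Say that $i$ and $i'$ are
\emph{linked} if $K\cap K_i\cap K_{i'}\neq\emptyset$. We claim that a sequence of
links joins $1$ to $r$.

By compactness there is a finite quotient $Q$ of $G$, with quotient map
$\gamma\mapsto\bar\gamma$, such that
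$\bar K\cap\bar K_i\cap\bar K_{i'}=\emptyset$ whenever $i$ and $i'$ are not
linked. Let $V$ be the vector space over $\mathbb F_2$ spanned by the edges of the
Cayley graph of $Q$. Map each generator $s$ to the pair consisting of the
$s$-edge that leaves the identity and of $\bar s$. This defines a continuous
homomorphism $G\to V\rtimes Q$, which we write as
$\gamma\mapsto(v(\gamma),\bar\gamma)$.

The set of edges $[\gamma,\gamma']=v(\gamma)+v(\gamma')$ has boundary
$\bar\gamma+\bar\gamma'$ modulo two. Suppose that $\gamma,\gamma'$ lie in a coset
$K'$ of $G_\Sigma$. Then $\gamma^{-1}\gamma'$ has the same image in $V\rtimes Q$
as some word over $\Sigma$, so all edges of $[\gamma,\gamma']$ have both ends in
$\bar K'$.

Choose $\gamma_0\in K\cap K_1$, $\gamma_r\in K\cap K_r$, and
$\gamma_i\in K_i\cap K_{i+1}$ for $0<i<r$. Since
$[\gamma_0,\gamma_r]=\sum_i[\gamma_{i-1},\gamma_i]$, each edge of
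$[\gamma_0,\gamma_r]$ has both ends in $\bar K\cap\bar K_i$ for some $i$. These
edges contain a path, possibly empty, from $\bar\gamma_0$ to $\bar\gamma_r$.
The vertices of this path give the required links.

For $r=2$, the claim says that three pairwise intersecting cosets have a common
element. By induction the same holds for any finite number of them, so every
clique lies in a bag. Finally, if $K,K_1,\ldots,K_r$ formed an induced cycle with
$r\geq3$, then no two distinct indices would be linked. So $\Gamma$ is chordal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:chordal}]
We omit the subscript $B$.

(1) Choose $u_0\in C$ with as many neighbors in $\partial C$ as possible, and
suppose that $a\in\partial C$ is not one of them. Let $u_0,\ldots,u_r$ be a
shortest path in $C$ to a neighbor of $a$. Let $a'\in\partial C$ be adjacent to
$u_0$, and let $u_j$ be its last neighbor on the path. If $j<r$, then
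$a',u_j,\ldots,u_r,a$ is an induced cycle of length at least four. So $j=r$.
Thus $u_r$ has more neighbors in $\partial C$ than $u_0$ has, a contradiction.

(2) Two nonadjacent parents of $u$ are joined by a shortest path through $U(u)$.
Together with $u$, this path forms an induced cycle of length at least four.

(3) The vertex $u'$ is not in $U(u)$ and has no neighbor there. So $u'\notin B$
and $U(u)\subseteq U(u')$. If $u'$ is adjacent to all of $\partial\,U(u)$, then
$U(u')$ avoids $\partial\,U(u)$, and hence $U(u')\subseteq U(u)$.

(4) Put $U_n=U(u_n)$ and $A_n=\partial\,U_n$. The vertex $u_{n+1}$ belongs to the
clique $A_n$, so $U_{n+1}$ avoids $A_n$ and $U_{n+1}\subseteq U_n$. It follows
that for each vertex, the indices $n$ for which it belongs to $A_n$ form an
interval. Let $A$ be the set of vertices that belong to infinitely many $A_n$. It
is a clique, so it is finite. Choose $n$ with $A\subseteq A_n\cap A_{n+1}$. Since
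$u_{n+1}\notin A_{n+1}$, a path from $o$ to $u_{n+1}$ through $U_n$ avoids $A$.
For every $n'>n$, this path starts in $U_{n'}$ and ends outside it, so it meets
$A_{n'}$. Hence one of its finitely many vertices is in $A$, a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{l:round}}\label{app:round}

Doubling or deleting atoms at random is a form of Maurey's empirical
method~\cite{Pis}. A single rounding causes little displacement, but a tree may
stay through many roundings. We choose $E$ so that the error can be charged to
the rounded atoms, with a small total charge on each atom. We then choose the
signs so that the charges of deleted atoms are covered by the surviving ones.
Finally, inequality~\eqref{eq:mass} bounds the total contribution of the
surviving atoms, whichever trees the opponent has retained.

We argue by induction on the step $n\le2B^J$, and we regard different copies of
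an atom as distinct objects.

\subsection{The total weight}

Let $w$ be the multiset at the start of the step, and let $t\in T$. If $t$ begins
a stay, then $\mu_t=\mu(\tau_\alpha(t)-\ell_w(t))$. If it continues a stay with
$\delta_t<1/\mu_t$, then $|\tau_\alpha(t)-\ell_w(t)|\le2/\mu_t$, and so
$\mu_t\le2\mu(\tau_\alpha(t)-\ell_w(t))$. By induction there are at most $M/(4R)$
other trees in $T$. Since $\tau_\alpha$ is good for $T$ and every weight is at
most $R$,
\[
\sum_{t\in Y}\mu_t\le 2\cdot\frac M4+R\cdot\frac M{4R}+R\le M.
\]
This proves the first item.

The tree $T^*$ is on and is not patched, so $\ell_w(T^*)<1$. Put
\[
\Lambda=\sum_{c\in w}\max_{t\in Y}z(t,c).
\]
By~\eqref{eq:mass}, $\Lambda\le3$ before the rounding. Consequently
$\Lambda\le 6+N\nu_0+2\nu\le7$ at the end of the step.

\subsection{Choosing the atoms}

Suppose that more than $N-2$ atoms remain. At most $3/\nu$ of them are not light,
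so at least $N/2$ are light. A positive contribution of a light atom to a tree of
$Y$ is one of the $2g$ numbers $\nu_0,2\nu_0,\ldots,\nu/2$. For such a number $z$
and a set $E$ of light atoms, let $n_E(t,z)$ be the number of $c\in E$ with
$z(t,c)=z$. Define
\[
\psi(E)=\sum_{t\in Y}\mu_t\sum_z\sqrt{n_E(t,z)},
\qquad \eta=\frac{8Mg}{\sqrt N}.
\]
Always $\psi(E)\le2gM\sqrt N=\eta N/4$. Choose $E$ to maximize
$\eta|E|-\psi(E)$. Comparison with the set of all light atoms gives
$|E|\geq N/4$. Comparison with $E\setminus\{c\}$, together with
$\sqrt r-\sqrt{r-1}\geq1/(2\sqrt r)$, gives
\begin{equation}\label{eq:marg}
\sum_{t\in Y:\ z(t,c)>0}\frac{\mu_t}{\sqrt{n_E(t,z(t,c))}}\le2\eta
\qquad\text{for every }c\in E.
\end{equation}

\subsection{The charges}

For every current stay $t$ we maintain a number $\chi_t$, and a number
$\beta_{t,c}$ for each $c\in w$. They start at $0$ and change as follows.
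\begin{itemize}
\item[(i)] When $E$ has been chosen, for each $c\in E$ with $z=z(t,c)>0$ we add
$1/\sqrt{n_E(t,z)}$ to $\beta_{t,c}$ and $z/\sqrt{n_E(t,z)}$ to $\chi_t$.
\item[(ii)] When a clock atom $c$ is created, we set $\beta_{t,c}=1$ for every
old $t$ that sees the target. For such a pair, we add $z(t,c)$ to $\chi_t$ at the
moment when this contribution first becomes positive. This may happen at once,
or after a later increase of the level.
\end{itemize}

Only light atoms have their levels raised. So $\beta_{t,c}>0$ implies
$z(t,c)\le\nu$. For the same reason, if rule (i) was applied to $c$ and a stay
that is still current, then this happened in one of the last $2g$ roundings that
involved $c$. Thus $\beta_{t,c}\le2g+1\le3g$. Moreover, eligibility
and~\eqref{eq:marg} give
\begin{equation}\label{eq:beta}
\sum_{t\in Y}\mu_t\beta_{t,c}\le D+2g\cdot2\eta\le13D
\qquad\text{for every }c\in w.
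\end{equation}

Put $\varphi(z)=z+z^2/\nu$ and $\lambda=1/(6g^3\nu)$, and define
\[
V_t=\sum_{c\in w}\beta_{t,c}\,\varphi(z(t,c)),\qquad
\Phi=\sum_{t\in Y}\exp\bigl(\lambda(\chi_t-V_t)\bigr)
+\sum_{c\in w}2^{\,\mathrm{level}(c)}.
\]
Since $\varphi(z)\geq z$, rules (i) and (ii) do not increase $\chi_t-V_t$.
Deleting atoms that contribute to no tree of $Y$ does not change it.

\subsection{Choosing the signs}

After rule (i) has been applied, consider the following vectors in
$\mathbb R^E$: the all-ones vector; for each $t\in Y$ and $z>0$, the indicator of
$\{c:z(t,c)=z\}$; and for each $t\in Y$, the vector $u^t$ with
\[
u^t_c=\tfrac12\,\beta_{t,c}\,\varphi(2z(t,c))\le2\beta_{t,c}\,z(t,c).
\]
There are $2^{O(g)}$ such vectors. For each of them, uniform signs satisfy
$|\langle\xi,u\rangle|\le g\|u\|_2$ with probability at least
$1-2\exp(-g^2/2)$. So the set $\Xi$ of sign vectors that satisfy all these
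inequalities is nonempty. It is closed under negation. Draw $\xi$ uniformly
from~$\Xi$.

Fix $t\in Y$ and put $\sigma=\sum_{c\in E}\beta_{t,c}z(t,c)^2$. Since
$\varphi(2z)/2-\varphi(z)=z^2/\nu$, rounding the atoms with $z(t,c)>0$ changes
$V_t$ by exactly $\langle\xi,u^t\rangle+\sigma/\nu$. Rounding the other atoms
does not increase $\chi_t-V_t$. We have $\|u^t\|_2^2\le12g\sigma$, so
\[
\E\exp\bigl(-\lambda\langle\xi,u^t\rangle\bigr)
\le\cosh\bigl(\lambda g\|u^t\|_2\bigr)
\le\exp(6\lambda^2g^3\sigma)=\exp(\lambda\sigma/\nu).
\]
So the first sum in $\Phi$ does not increase in expectation. Neither does the
second, because $\E\,\xi_c=0$. Choose $\xi\in\Xi$ for which $\Phi$ does not
increase. This completes the description of the strategy.

\subsection{Admissibility and displacement}

A step starts at most $k+1$ stays and adds two atoms of level $0$. Hence
$\Phi\le(k+3)n$ after step $n$, and
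\[
\ln\Phi=O(J\log B)=O(Rg^3).
\]
So all levels are at most $L/2$. A rounding deletes at least
$(|E|-g\sqrt{|E|})/2\geq2$ atoms, so the step ends with at most $N$ atoms. This
proves the second item.

Now fix a current stay $t$. Its load changes in two ways. The first is the
rounding of atoms with a positive contribution. Because $\xi\in\Xi$, this
changes the load by at most $g\sum_z z\sqrt{n_E(t,z)}$, which is $g$ times the
amount added to $\chi_t$ by rule~(i).

The second is that the contribution of an atom becomes positive, which happens
at most once for each atom. There are four cases.
\begin{itemize}
\item The at most $N$ atoms that existed when the stay began add at most $\nu_0$
each.
\item Marks created during the stay add nothing, since no tree of
$T\cup\{T^*\}$ sees $T^*$.
\item Clock atoms created when $t$ was old are covered by rule (ii).
\item Clock atoms created when $t$ was not old add at most $\nu$ each. There are
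at most $J+1$ of them, because for each $j\le J$ only one of the first $B^j$
steps of the stay can be divisible by $B^j$.
\end{itemize}
Since $\chi_t\le V_t+(\ln\Phi)/\lambda$, we conclude that
\[
\delta_t\le g\chi_t+N\nu_0+(J+1)\nu
\le gV_t+O\Bigl(\frac1{Rg}\Bigr)\le gV_t+\frac1{2\mu_t}.
\]
Thus $\delta_t\geq1/\mu_t$ implies $\mu_tV_t\geq1/(2g)$. On the other hand,
$\varphi(z)\le2z$ for $z\le\nu$, so~\eqref{eq:beta} gives
\[
\sum_{t\in Y}\mu_tV_t
\le2\sum_{c\in w}\Bigl(\max_{t\in Y}z(t,c)\Bigr)\sum_{t\in Y}\mu_t\beta_{t,c}
\le2\Lambda\cdot13D\le182D.
\]
So at most $364gD=364M/(Rg)\le M/(4R)$ trees have $\delta_t\geq1/\mu_t$. This
proves the third item and completes the induction.\qed

\end{document}
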